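# When Does a Single Unlearning Run Escape? An Almost Sure Linear Stability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent–ascent unlearning can forget only if it moves the model away from its trained minimum. Chang and Khanna (2026) gave a coherence threshold above which the linearized update diverges in mean square. We strengthen the conclusion to exponential escape with probability one. The relevant quantity is the cross-coherence $\mu$, the cosine of the smallest angle between the retain and forget curvature subspaces. Suppose that the retain batches rarely overshoot and that $\mu\le c\ell^{-3/2}$, where $\ell$ is logarithmic in the problem parameters. Then almost every run escapes, whether or not the earlier threshold is met. The theorem allows large noise from the forget set and requires no commutativity, irreducibility or added noise. A power of $\ell$ is necessary: some instances have $\mu=o(\ell^{-1/4})$, exceed the mean-square threshold by an unbounded factor, and still converge almost surely. When the sampling noise is small relative to the drift, we give a necessary and sufficient condition for escape. We also show that memorization makes $\mu$ small in a two-layer ReLU CNN.

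## 1 Introduction

A common unlearning method descends on the data to be kept and ascends on the data to be removed (Kurmanji et al., 2023). Near an interpolating minimum, its linearization is a product of random matrices. Chang and Khanna (2026) proposed to ask whether this product carries the iterates away from the minimum. Their main theorem gives $\mathbb E\|w_k\|^2\to\infty$ once a mixed retain–forget curvature exceeds a threshold set by data coherence.

An unlearning request is served by one run. A second moment can diverge because of exponentially rare batch sequences while almost every run returns to the trained model. Thus even an exact mean-square threshold would leave the behavior of that run undecided.

**Our approach.** We bound the top Lyapunov exponent of the update from below. The retain and forget curvatures define a cone in which the iterate grows for a long time with high probability. Rare batches can still push the iterate out of the cone, arbitrarily close to a contracting subspace. The sampling noise is discrete and may be degenerate, so a quick return is not evident. Our main technical step proves that growth resumes within polynomial time, measured in a seminorm adapted to the data. As a result, the dimension enters our conditions only through a logarithm.

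**Contributions.** (1) We prove an almost sure escape criterion in terms of retain–forget coherence, with an explicit rate (Theorem 3.4). (2) We show that its coherence condition is optimal up to the power of the logarithm, and that the earlier criterion alone cannot imply almost sure escape (Theorem 3.5). (3) Under small relative noise, we decide escape for each individual instance (Theorem 3.6). (4) We connect these single-run guarantees to memorization (Theorem 3.7).

## 2 Related Work

**Linear stability.** Wu et al. (2018) and Ma and Ying (2021) developed the moment analysis of SGD near minima. Dexter et al. (2024) introduced Hessian coherence, and Mulayoff and Michaeli (2024) found the exact mean-square threshold for a single dataset. Ziyin et al. (2023) showed that a saddle can attract SGD although its moments diverge, and solved the one-dimensional case. Chemnitz and Engel (2024) proved that the sign of a Lyapunov exponent determines which regular minima SGD can reach. Meterez et al. (2026) and Cai et al. (2026) discuss both notions of stability for large models. Our task is to determine that sign from the data in a noncommutative descent–ascent system.

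**Random matrix products.** Rare factors can destroy exponential growth (Kifer, 1982). Avila, Eskin and Viana (2023) proved continuity of Lyapunov exponents without irreducibility. Barreto et al. (2026) and Barrientos (2026) give pointwise Hölder refinements. These results concern perturbations of a fixed law, whereas we need constants that are uniform over datasets.

Our proof borrows several ideas. Quadratic cones come from Wojtkowski (1985). Showing that a trajectory cannot remain among strongly contracting directions is also the strategy of Hairer and Rosati (2023). Our exchange step is a quantitative relative of Furstenberg's (1963) argument on the mass of subspaces, and it uses the determinant exchange inequality behind valuated matroids (Dress and Wenzel, 1992).

**Theoretical works on unlearning.** The closest work is Chang and Khanna (2026), whose model we use. Mavrothalassitis et al. (2025) exhibit failures of descent–ascent, and Zhao et al. (2026) compare its outputs with retraining through leverage matrices. To our knowledge, no earlier work gives a coherence criterion for almost sure escape of the mini-batch update.

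## 3 Theory

### 3.1 Background

**Unlearning update rule.** The retain set $D_r$ and forget set $D_f$ have sizes $n_r$ and $n_f$, and $n=n_r+n_f$. At the minimum $w^*=0$, sample $i$ has zero gradient and a positive semidefinite (PSD) Hessian $H_i\in\mathbb R^{d\times d}$. Let $H_R$ and $H_F$ be the averages over the two sets.

Fix $\eta>0$, $\alpha\in(0,1)$ and an integer $1\le B<\min(n_r,n_f)$. The batch indicators $b_{k,i}$ are independent Bernoulli variables. Their means are $p_i=B/n_r$ on $D_r$ and $p_i=B/n_f$ on $D_f$, so $1/n\le p_i\le1-1/n$. The update is

$$
w_{k+1}=J_kw_k,\qquad J_k=I-R_k+F_k,
$$

$$
R_k=\frac{\eta(1-\alpha)}B\sum_{i\in D_r}b_{k,i}H_i,\qquad
F_k=\frac{\eta\alpha}B\sum_{i\in D_f}b_{k,i}H_i .
$$

The starting point $w_0\sim\mathcal N(0,I)$ is independent of the batches. Write $J_k=I+\sum_ib_{k,i}G_i$, where $G_i$ is the signed and scaled Hessian of sample $i$. Set

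$$
J=\mathbb EJ_0,\qquad \Sigma=\mathbb E(J_0-J)^2=\sum_ip_i(1-p_i)G_i^2,\qquad \tau=\max_i\|G_i\|.
$$

Norms without a subscript are Euclidean or operator norms, and $|M|=(M^2)^{1/2}$.

**Almost sure escape.** Let $\Pi_k=J_{k-1}\cdots J_0$. By Furstenberg and Kesten (1960), $k^{-1}\log\|\Pi_k\|$ converges almost surely to

$$
\gamma=\lim_k k^{-1}\mathbb E\log\|\Pi_k\|=\inf_k k^{-1}\mathbb E\log\|\Pi_k\|.
$$

Since $\Pr(\|w_k\|<k^{-2}\|\Pi_k\|)\le k^{-2}$, the Borel–Cantelli lemma gives $k^{-1}\log\|w_k\|\to\gamma$ almost surely. Hence almost every run escapes exponentially if $\gamma>0$, and converges exponentially if $\gamma<0$.

**The logarithmic factor.** A singular step can erase all previous growth, so we assume that every value of $J_0$ is invertible. This excludes finitely many $\eta$. For $0<g\le3$, define

$$
\Gamma=1+\log(1+\tau)+\big(\mathbb E(\log^+\|J_0^{-1}\|)^2\big)^{1/2},
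\qquad \ell(g)=\log\frac{10\,dn\Gamma}{g}.
$$

The size and conditioning of the steps thus enter $\ell$ through two logarithms. Appendix A.1 bounds $\Gamma$.

### 3.2 Coherence Measures for Unlearning

We first recall the earlier measure.

**Definition 3.1 (Mix-Hessian and coherence; Chang and Khanna, 2026).** Let

$$
C_r=\frac{\eta^2(1-\alpha)^2}{n_r}\Big(\frac1B-\frac1{n_r}\Big),\qquad
C_f=\frac{\eta^2\alpha^2}{n_f}\Big(\frac1B-\frac1{n_f}\Big).
$$

For $(i,j)\in D_r\times D_f$, put $D_{ij}=(\sqrt{C_r}H_i+\sqrt{C_f}H_j)/(\sqrt{C_r}+\sqrt{C_f})$. Let $D$ be the average of these matrices, and let $S$ have entries $\|D_{ij}^{1/2}D_{i'j'}^{1/2}\|_F$. The coherence is $\sigma=\lambda_{\max}(S)/\max_{ij}\|D_{ij}\|$.

Their divergence criterion is $\Theta\ge1$, where

$$
\Theta=\frac{n_rn_f(\sqrt{C_r}+\sqrt{C_f})\,\lambda_{\max}(D)}{\sqrt2\,\sigma}.
$$

This quantity adds the two curvatures, although the update subtracts them. The next measure keeps them separate.

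**Definition 3.2 (Cross-coherence).** Let $U$ and $V$ be the ranges of $H_R$ and $H_F$, with orthogonal projections $P_U$ and $P_V$. The cross-coherence is $\mu=\|P_UP_V\|$.

If the Hessians have rank one and linearly independent directions, then $\mu<1$.

### 3.3 Almost Sure Stability Analysis of Unlearning

We start with a short second-moment bound, based on the test-matrix method of Mulayoff and Michaeli (2024). All proofs are in the appendix.

**Lemma 3.3 (Second moments).** We have $\mathbb E\|w_k\|^2\ge\max\{\|J\|,\Theta\}^{2k}$ and $\Theta\le\tau/\sqrt2$.

*Discussion.* For $\Theta>1$, this recovers the earlier theorem. It also shows that the earlier criterion applies only when some single sample has $\|G_i\|\ge\sqrt2$. Our main result needs no such sample, and its conclusion concerns almost every run.

**Theorem 3.4 (Almost sure divergence criterion).** *There is a universal $c>0$ with the following property. Suppose $H_F\ne0$. Let $g$ be the smallest positive eigenvalue of $\mathbb E[F_0(I+F_0)^{-1}]$, and let $\ell=\ell(g)$. If*

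$$
\Pr(\|R_0\|>1)\le e^{-\ell/c}\qquad\text{and}\qquad \mu\le c\,\ell^{-3/2},
$$

*then $\gamma\ge cg/\ell$. Moreover, almost surely,*

$$
\lim_k\frac1k\log\|w_k\|^2=\limsup_k\frac1k\log(w_k^\top H_Fw_k)=2\gamma>0 .
$$

The first hypothesis says that the descent part of a batch rarely overshoots. No corresponding condition is placed on the ascent part. For example, suppose $\|R_0\|\le1/2$ always. Multiplying the forget Hessians by $t\ge1$ then leaves $\mu$ unchanged and increases $\ell$ by at most $\log(1+\log t)$. The theorem therefore covers instances far below the threshold $\Theta=1$ and instances far above it. Below the threshold it supplies a new guarantee, and above it the conclusion improves from mean-square to almost sure divergence.

No constant bound on $\mu$ would suffice, even in dimension four.

**Theorem 3.5 (Lower bound).** *Fix $\eta>0$, $\alpha\in(0,1)$ and $B=1$. There is a sequence of instances with $d=4$ and $H_F\neq0$ such that every $J_k$ is positive definite, $\|R_k\|<1$ always, and*

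$$
\mu\,\ell^{1/4}\to0,\qquad \Theta\to\infty,\qquad \gamma<0 .
$$

*Here $\ell$ is as in Theorem 3.4.*

Thus the exponent $3/2$ cannot be lowered to $1/4$. Also, no margin in the mean-square criterion guarantees that a run escapes.

Larger cross-coherence can be handled when the sampling noise is small relative to the drift. In that regime we obtain a converse for every instance.

**Theorem 3.6 (Exact criterion under small relative noise).** *There is a universal $c>0$ with the following property. Suppose $\|J\|\le2$. Let $g$ be the smallest positive eigenvalue of $J^2-I$, with $g=1$ if there is none, and let $\ell=\ell(g)$. Assume*

$$
\tau\le c/\ell,\qquad \Sigma\preceq(c/\ell)\,|J^2-I|. \tag{1}
$$

1. *If $\|J\|>1$, then $\gamma\ge g/750$.*
2. *If $\|J\|\le1$, then $(w_k)$ is bounded almost surely and in mean square.*

*In particular, almost every run escapes if $H_F\neq0$, $\|J-I\|\le1$, $\mu<1$ and*

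$$
\tau\le\frac c\ell\sqrt{\frac{1-\mu}{1+\mu}}.
$$

*Part 1 becomes false if the second condition in (1) is weakened to $\Sigma\preceq2|J^2-I|$.*

### 3.4 Memorization and Forgetting

Consider the signal-plus-noise model of Kou et al. (2023), also used by Chang and Khanna (2026). Sample $i$ has a signal patch $y_i\theta\in\mathbb R^{d_0}$, with $y_i=\pm1$, and an independent noise patch $\xi_i\sim\mathcal N(0,\sigma_0^2I)$. Put $\mathrm{SNR}=\|\theta\|/(\sigma_0\sqrt{d_0})$. The network applies $2m$ ReLU filters to both patches and sums the results with fixed weights $\pm1/m$.

Away from the ReLU kinks, the output is locally linear in the filters. The logistic-loss Hessian $H_i$ is therefore a positive multiple of $\phi_i\phi_i^\top$, where $\phi_i$ is the gradient of the output.

**Theorem 3.7 (Cross-coherence in the CNN model).** *With probability at least $1-2e^{-n/2}$ over the data, the following holds at all weights away from the kinks. If each noise patch activates at least a fraction $\nu>0$ of the filters, then every retain–forget split satisfies*

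$$
\mu\le4\sqrt{n/d_0}+2\sqrt{n/\nu}\;\mathrm{SNR}.
$$

*Discussion.* Suppose the right side is at most $c\ell^{-3/2}$ and the retain condition of Theorem 3.4 holds. Then almost every run of the linear dynamics built from these Hessians escapes. This gives a single-run version of the link between low SNR and easy forgetting proposed by Chang and Khanna (2026).

## 4 Impact Statement

These results give conditions under which an individual linearized unlearning run leaves the trained minimum. They do not certify privacy, closeness to retraining, or a small retain loss, and we report no experiments. The best exponent in Theorem 3.4 remains open between $1/4$ and $3/2$. Our lower bound makes $\ell$ large through $\Gamma$, so it does not decide whether the dependence on $\log d$ is necessary.

## References

- A. Avila, A. Eskin, M. Viana (2023). Continuity of the Lyapunov exponents of random matrix products. arXiv:2305.06009.
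- A. C. Barreto, A. Sánchez, E. H. Y. Tall, M. Viana (2026). Hölder regularity of the top Lyapunov exponent for random matrix products with low-dimensional equator. arXiv:2610.17153.
- P. G. Barrientos (2026). Pointwise Hölder continuity of Lyapunov exponents of random matrix products. arXiv:2610.12698.
- Y. Cai et al. (2026). Does LLM pre-training typically occur at the edge of stability? arXiv:2610.36778.
- W.-K. Chang, R. Khanna (2026). Why some models resist unlearning: a linear stability perspective. arXiv:2602.02986.
- D. Chemnitz, M. Engel (2024). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- G. Dexter et al. (2024). A precise characterization of SGD stability using loss surface geometry. *ICLR*.
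- A. Dress, W. Wenzel (1992). Valuated matroids. *Adv. Math.*
- H. Furstenberg (1963). Noncommuting random products. *Trans. AMS*.
- H. Furstenberg, H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.*
- M. Hairer, T. Rosati (2023). Spectral gap for projective processes of linear SPDEs. Preprint.
- Y. Kifer (1982). Perturbations of random matrix products. *Z. Wahrsch. Verw. Gebiete*.
- Y. Kou et al. (2023). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*.
- M. Kurmanji et al. (2023). Towards unbounded machine unlearning. *NeurIPS*.
- C. Ma, L. Ying (2021). On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*.
- I. Mavrothalassitis et al. (2025). Ascent fails to forget. Preprint.
- A. Meterez et al. (2026). A defense of the quadratic model. arXiv:2607.21716.
- R. Mulayoff, T. Michaeli (2024). Exact mean square linear stability analysis for SGD. *COLT*.
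- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- M. Wojtkowski (1985). Invariant families of cones and Lyapunov exponents. *Ergodic Theory Dynam. Systems*.
- L. Wu, C. Ma, W. E (2018). How SGD selects the global minima in over-parameterized learning. *NeurIPS*.
- X. Zhao, M. Mohammadi Amiri, M. Magdon-Ismail (2026). Loss is not behavior: a unified output-space analysis of gradient-based machine unlearning. arXiv:2610.38784.
- L. Ziyin, B. Li, T. Galanti, M. Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

## A Appendix

### A.1 Discussion about assumptions

**Conditioning.** If $\|R_0\|\le1/2$ always, the last term of $\Gamma$ is at most $\log2$. For arbitrary Hessians, it is small at most step sizes. Indeed, draw $\eta$ uniformly from $[\eta_0/2,\eta_0]$. For real $\lambda$ and $\epsilon\le1/2$, we have $\Pr(|1+\eta\lambda|\le\epsilon)\le8\epsilon$. A union bound over eigenvalues gives $\Pr(\|J_0^{-1}\|\ge1/\epsilon)\le8d\epsilon$. The last term of $\Gamma$ therefore has mean $O(\log2d)$ over $\eta$.

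**The retain condition.** The matrix Chernoff inequality (Tropp, 2012) says the following. If $X$ is a sum of independent PSD matrices of norm at most $t$, and $\|\mathbb EX\|\le s$, then $\Pr(\|X\|\ge2s)\le d(e/4)^{s/t}$. So the first hypothesis of Theorem 3.4 holds if $\eta(1-\alpha)\|H_R\|\le1/2$ and $B\ge C\ell\,\eta(1-\alpha)\max_{i\in D_r}\|H_i\|$, for a universal $C$.

### A.2 Lemmas and proofs

**Lemma A.1.** *Let $\mu<1$ and $\kappa=\sqrt{(1+\mu)/(1-\mu)}$. Let $X,Y$ be PSD, with $\operatorname{range}X\subseteq U$ and $\operatorname{range}Y=V\neq\{0\}$. Then $M=Y-X$ satisfies*

$$
\kappa^{-1}(X+Y)\preceq|M|\preceq\kappa(X+Y).
$$

*It has exactly $\dim V$ positive eigenvalues. Each is at least $1-\mu^2$ times the smallest positive eigenvalue of $Y$.*

*Proof.* For $u\in U$ and $v\in V$, both $\|v\pm u\|^2$ lie between $1-\mu$ and $1+\mu$ times $\|u\|^2+\|v\|^2$. Hence $\kappa^{-2}(X+Y)^2\preceq M^2\preceq\kappa^2(X+Y)^2$. The first claim follows because the square root is operator monotone.

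The form $M$ is nonpositive on $V^\perp$. Now let $w=(I-P_U)v$ with $0\ne v\in V$. Then $\|w\|^2\ge(1-\mu^2)\|v\|^2$, so

$$
\|P_Vw\|\ge\frac{\langle w,v\rangle}{\|v\|}=\frac{\|w\|^2}{\|v\|}\ge\sqrt{1-\mu^2}\,\|w\|.
$$

These vectors span a space of dimension $\dim V$ on which $w^\top Mw=w^\top Yw$. The min–max principle finishes the proof. ∎

Both escape theorems follow from the next proposition. For an orthogonal projection $P_+$, write $P_-=I-P_+$, $w_\pm=P_\pm w$, and

$$
Q_\beta(w)=\|w_+\|^2-\beta\|w_-\|^2 .
$$

**Proposition A.2.** *There is a universal $C_*\ge1$ with the following property. Let $0<h\le1$ and $q\ge C_*\ell(h)$. Let $P_+\neq0$ and $P$ be orthogonal projections with $\|P-P_+\|\le1/10$. Assume the following.*

- **(H1)** *For each $\|w\|\le1$ there is an event $\mathcal E_w$, determined by batch $0$, such that $\Pr(\mathcal E_w^c)\le2e^{-q}$ and, for $\beta\in\{1,3\}$,*
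$$
\mathbb E\Big[\mathbf 1_{\mathcal E_w}\exp\big\{-q\big(Q_\beta(J_0w)-Q_\beta(w)-h\|w_+\|^2\big)\big\}\Big]\le1 .
$$
- **(H2)** *If $Pz=0$, then $\mathbb E\|J_0z\|^2\le\|z\|^2$.*
- **(H3)** *$P$ is a spectral projection of some $\bar G=\sum_it_iG_i$ with $t_i\in[0,1]$. The selected eigenvalues are at distance at least $h$ from the others.*

*Then $\gamma\ge h/250$.*

*Proof.* Put $a=h/125$.

**Step 1: growth persists once it has begun.** Let $y_0$ be deterministic with $\|y_0\|\le1$. Let $y_{k+1}=J_ky_k+f_k$, where $f_k$ is a function of batches $0,\dots,k$. Fix a horizon $T_*$. We claim that, outside an event of probability $4T_*e^{-q/1000}$, the bound $\sum_{k<T_*}\|f_k\|\le10^{-4}$ implies

$$
\|Py_t\|\ge e^{a(t-s)-3}\qquad(s\le t\le T_*) \tag{2}
$$

for every $s$ with $\|y_s\|\ge10$. It also implies (2) for $s=0$ if $y_0$ is a unit vector in the range of $P$.

Set $t_0=0$ and $r_0=1$. Let $t_{j+1}$ be the first $t>t_j$ with $\|y_t\|\ge10r_j$, and put $r_{j+1}=\|y_{t_{j+1}}\|$. Stage $j$ consists of the times $t_j\le k<t_{j+1}$.

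During stage $j$, apply (H1) to $y_k/(10r_j)$. The running product of the variables inside the expectation is a nonnegative supermartingale. By the maximal inequality, it exceeds $e^{q/1000}$ with probability at most $e^{-q/1000}$. Take a union bound over both values of $\beta$, at most $T_*$ stages, and the $T_*$ events $\mathcal E_w^c$. This gives the stated exceptional probability.

The forcing changes $Q_\beta$ by at most $3\|f_k\|(2\|y_{k+1}\|+\|f_k\|)$ at step $k$. Therefore, for $t_j\le t\le\min(t_{j+1},T_*)$,

$$
Q_\beta(y_t)\ge Q_\beta(y_{t_j})+h\sum_{k=t_j}^{t-1}\|P_+y_k\|^2-0.0011\max(10r_j,\|y_t\|)^2 . \tag{3}
$$

Let $j\ge1$ and $t_j\le T_*$. Applying (3) to stage $j-1$ with $\beta=3$ gives

$$
Q_3(y_{t_j})\ge-3r_{j-1}^2-0.0011r_j^2\ge-0.04r_j^2 .
$$

Since $2Q_1(y)=Q_3(y)+\|y\|^2$, we get $Q_1(y_{t_j})\ge0.48r_j^2$. This also holds for $j=0$ when $y_0$ is a unit vector in the range of $P$.

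Throughout such a stage, (3) with $\beta=1$ gives $\|P_+y_t\|^2\ge Q_1(y_t)\ge0.36r_j^2$. Substituting this back into (3) gives

$$
100r_j^2\ge Q_1(y_t)\ge0.36r_j^2\big(1+h(t-t_j)\big).
$$

So the stage contains at most $278/h$ times in $[0,T_*]$. Moreover, $Q_1(y_t)\ge0$ implies $\|y_t\|\le\sqrt2\|P_+y_t\|$, and hence $\|Py_t\|\ge r_j/2$. Since $r_j\ge10^j$, we obtain $\|Py_t\|\ge\frac1{20}10^{h(t-s)/278}$. This proves (2).

**Step 2: an adapted seminorm.** Write $P^\perp=I-P$ and define

$$
\Phi_0=P^\perp,\qquad \Phi_{t+1}=P^\perp J_t\Phi_t,\qquad f_t(x)=PJ_t\Phi_tx,\qquad s_t(x)=\mathbb E\|f_t(x)\|^2 .
$$

By induction,

$$
\Pi_tx=\Phi_tx+y_t,\qquad\text{where } y_0=Px,\quad y_{t+1}=J_ty_t+f_t(x). \tag{4}
$$

Define a Hilbert seminorm by

$$
N(x)^2=\|Px\|^2+\sum_{t<d^2}s_t(x).
$$

Then $N(x)^2=N(Px)^2+N(P^\perp x)^2$. By (H2), $s_t(x)\le\|P^\perp x\|^2$, so $\|Px\|\le N(x)\le d\|x\|$. Independence of the batches gives $\mathbb EN(\Phi_tx)^2=\sum_{j<d^2}s_{t+j}(x)$.

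Consider the map $X\mapsto\mathbb E[\Phi_1X\Phi_1^\top]$ on symmetric matrices. It preserves PSD matrices and, by (H2), does not increase their trace. Its powers are therefore bounded, so its eigenvalues have modulus at most one. By Cayley–Hamilton, $s_t(x)$ satisfies a linear recurrence of order at most $d^2$ whose roots lie in the closed unit disc.

Any complex sequence satisfying such a recurrence of order $m$ obeys $|s_t|\le(2t+1)^{m-1}\max_{j<m}|s_j|$. This follows by induction on $m$: for a root $\lambda$, apply the induction hypothesis to $s'_t=s_{t+1}-\lambda s_t$, and use $|s_t|\le|s_0|+\sum_{k<t}|s'_k|$. Consequently,

$$
s_t(x)\le(2t+1)^{d^2}N(P^\perp x)^2 . \tag{5}
$$

Let $K=e^{\ell(h)}=10dn\Gamma/h$. We have

$$
N(J_0Px)\le d(1+n\tau)N(x),\qquad \mathbb EN(J_0P^\perp x)^2=\sum_{j\le d^2}s_j(x).
$$

Together with (5), this gives $\mathbb EN(J_0x)^2\le e^{K^{O(1)}}N(x)^2$, with a universal implied constant. The variance due to $b_{0,i}$ gives $\mathbb EN(J_0x)^2\ge N(G_ix)^2/(2n)$. Hence each $G_i$ has $N$-operator norm at most $e^{K^{O(1)}}$.

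In particular, $P$ and all $G_i$ act on the nonzero Euclidean space $\mathcal X=\mathbb R^d/\ker N$. The eigenvalues of $J_0$ on $\mathcal X$ are among its eigenvalues on $\mathbb R^d$. Comparing the determinant with the singular values gives

$$
\log^+\|J_0^{-1}\|_N\le d\log^+\|J_0\|_N+d\log^+\|J_0^{-1}\|.
$$

By (H3), we can also write

$$
P=\prod_{\lambda\text{ unselected}}\Big(I-\prod_{\lambda'\text{ selected}}\frac{\bar G-\lambda'I}{\lambda-\lambda'}\Big). \tag{6}
$$

This polynomial in $\bar G$ has degree at most $d^2$. The absolute values of its coefficients sum to at most $e^{K^{O(1)}}$.

Now take $\Lambda=\lceil K\rceil^{C_0}$, with a sufficiently large universal integer $C_0$. Then

$$
d^2,\ n,\ 1/a\le\Lambda,\qquad \|J_0\|_N,\ \|\bar G\|_N\le e^\Lambda,\qquad \mathbb E(\log^+\|J_0^{-1}\|_N)^2\le\Lambda^2,
$$

and the coefficient sum in (6) is at most $e^\Lambda$. We may also assume that $\Lambda$ exceeds any fixed universal constant. Put $T=\Lambda^8$ and $T_*=\Lambda^{13}$. Choose $C_*$ so that $4T_*e^{-q/1000}\le\Lambda^{-9}/2$.

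Call $x$ *ready* if $N(x)=1$ and $N(P^\perp x)\le e^{-\Lambda^3}$. For fixed $x$ with $N(x)=1$, each of the following holds with probability at least $1-\Lambda^{-9}$.

- **(G1)** If $x$ is ready, then $N(\Pi_Tx)\ge e^{aT-4}$.
- **(G2)** If $N(\Pi_Tx)\ge e^{\Lambda^3}$, then $N(\Pi_tx)\ge e^{a(t-T)}$ for all $T\le t\le T_*$.

To prove this, note that (5) bounds the means of $\sum_{t<T_*}\|f_t(x)\|$ and $N(\Phi_Tx)$ by $e^{\Lambda^2}N(P^\perp x)$. Both are therefore at most $e^{2\Lambda^2}N(P^\perp x)$, except with probability $2e^{-\Lambda^2}$. Also, (4) gives $N(\Pi_tx)\ge\|Py_t\|$.

For (G1), apply Step 1 to $y_t/\|Px\|$, using $\|Px\|\ge1/2$. For (G2), apply it to $e^{-3\Lambda^2}y_t$ with $s=T$. This is allowed because

$$
\|y_T\|\ge N(y_T)/d\ge(e^{\Lambda^3}-e^{2\Lambda^2})/d\ge10e^{3\Lambda^2}.
$$

In Steps 3 and 4, distances, volumes and orthogonal projections onto subspaces refer to $\mathcal X$.

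**Step 3: a nearly invariant subspace contains a ready vector.** Let $W\subseteq\mathcal X$ be a nonzero subspace with orthogonal projection $\pi$. Put $\partial(X)=\|(I-\pi)X\pi\|_N$ and $\epsilon=e^{-\Lambda^4}$. We claim that

$$
W\text{ contains a ready vector,}\qquad\text{or}\qquad \Pr(\partial(J_0)\ge\epsilon)\ge1/\Lambda . \tag{7}
$$

Suppose $\partial(G_i)\ge2\epsilon$ for some $i$. Given all other indicators, at least one value of $b_{0,i}$ makes $\partial(J_0)\ge\epsilon$. That value has probability at least $1/n$, so the second alternative holds.

Otherwise, $\partial(\bar G)\le2n\epsilon$, and $\partial(J_0)\le2n\epsilon$ for every batch. We have the product rule

$$
\partial(XY)\le\partial(X)\|Y\|_N+\|X\|_N\partial(Y).
$$

Applied to (6), it gives $\partial(P^\perp)=\partial(P)\le e^{2\Lambda^2}\epsilon$.

Take $x\in W$ with $N(x)=1$. By the definition of $N$, there is a matrix $Y$ with $N(Yx)\ge(d^2+1)^{-1/2}\ge1/\Lambda$, where $Y$ is either $P$ or a value of $PJ_t\Phi_t$ with $t<d^2$. The product rule gives $\partial(Y)\le e^{4\Lambda^2}\epsilon$. Since $P^\perp Y=0$, the vector $z=\pi Yx\in W$ satisfies

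$$
N(z)\ge\frac1{2\Lambda},\qquad N(P^\perp z)\le e^{4\Lambda^2}\epsilon .
$$

So $z/N(z)$ is ready, which proves (7).

**Step 4: growth can restart from every direction.** We show that

$$
\Pr\big(N(\Pi_Tx)\ge e^{\Lambda^3}\big)\ge1/\Lambda\qquad\text{whenever }N(x)=1. \tag{8}
$$

Put $L=aT/2\ge\Lambda^7/2$ and

$$
\psi(x)=\mathbb E\min\{L,\log(1+N(\Pi_Tx))\}.
$$

This function is continuous and nonnegative, and it satisfies

$$
\psi(x+y)\le\psi(x)+\psi(y),\qquad \psi(tx)\le\psi(x)+\log^+|t|,\qquad \mathbb E\psi(J_0x)\le\psi(x)+\Lambda .
$$

For the last inequality, note that the left side is the same expectation with $\Pi_{T+1}=J_T\Pi_T$ in place of $\Pi_T$. By (G1), every ready vector has $\psi\ge L/2$.

Let $X=(x_1,\dots,x_k)$ be linearly independent vectors in the unit ball of $\mathcal X$. Let $\operatorname{vol}X\le1$ be the volume of their parallelepiped, and define

$$
\operatorname{cost}X=\sum_j\psi(x_j)-\log\operatorname{vol}X .
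$$

Let $c_k$ be the minimum cost of a $k$-tuple, with $c_0=0$. The minimum is attained because the cost tends to infinity as the volume tends to zero. Projecting away from the other vectors shows that

$$
z=\sum_ju_jx_j,\quad N(z)\le1\qquad\Longrightarrow\qquad |u_j|\le\frac{\operatorname{vol}(X\setminus x_j)}{\operatorname{vol}X}. \tag{9}
$$

Take a minimizing $k$-tuple $X$ and apply (7) to its span $W$.

*Case 1: $W$ contains a ready vector $z$.* By (9), the coefficients of $(\operatorname{vol}X)z$ have absolute value at most one. Therefore

$$
L/2\le\psi(z)\le\sum_j\psi(x_j)-\log\operatorname{vol}X=c_k .
$$

*Case 2: $\Pr(\partial(J_0)\ge\epsilon)\ge1/\Lambda$.* The tuple $X'=e^{-\Lambda}J_0X$ is admissible, so $\operatorname{cost}X'\ge c_k$ for every batch. Also $\operatorname{vol}X'\ge e^{-k\Lambda}\|J_0^{-1}\|_N^{-k}\operatorname{vol}X$, which gives $\mathbb E\operatorname{cost}X'\le c_k+3d\Lambda$. By Markov's inequality, some batch satisfies both

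$$
\partial(J_0)\ge\epsilon\qquad\text{and}\qquad\operatorname{cost}X'\le c_k+4d\Lambda^2 .
$$

For this batch, the span of $X'$ contains a vector of norm at most one whose distance from $W$ is at least $e^{-\Lambda}\epsilon$. By (9), some $x_j'\in X'$ then satisfies

$$
\operatorname{dist}(x'_j,W)\operatorname{vol}(X'\setminus x'_j)\ge d^{-1}e^{-\Lambda}\epsilon\operatorname{vol}X' .
$$

Move $x'_j$ from $X'$ to $X$. The total of the $\psi$-values is unchanged. The product of the two volumes is multiplied by at least $d^{-1}e^{-\Lambda}\epsilon$. Hence

$$
c_{k+1}+c_{k-1}\le2c_k+2\Lambda^4 . \tag{10}
$$

Case 1 holds for $k=\dim\mathcal X$. So there is a least $k\le d$ with $c_k\ge L/2$, and (10) holds at every smaller positive index. Summing it twice gives

$$
L/2\le c_k\le kc_1+k^2\Lambda^4\le dc_1+\Lambda^5 .
$$

Thus $\psi(x)\ge c_1\ge L/(4d)$ whenever $N(x)=1$. On the other hand,

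$$
\psi(x)\le\Lambda^3+1+L\Pr\big(N(\Pi_Tx)\ge e^{\Lambda^3}\big).
$$

Since $d\le\sqrt\Lambda$, this proves (8).

**Step 5: repeated attempts.** Fix $x$ with $N(x)=1$. For $0\le j<\Lambda^2$, call attempt $j$ successful if

$$
N(\Pi_{(j+1)T}x)\ge e^{\Lambda^3}N(\Pi_{jT}x).
$$

By (8), each attempt succeeds with probability at least $1/\Lambda$ given the past. Let $\mathcal G$ be the event that some attempt succeeds and that (G2) holds for the normalized trajectory started at each of these times $jT$. Then $\Pr(\mathcal G^c)\le e^{-\Lambda}+\Lambda^{-7}\le\Lambda^{-6}$.

Put $z_k=\log^+\|J_k^{-1}\|_N$. On $\mathcal G$,

$$
\log N(\Pi_{T_*}x)\ge a(T_*-\Lambda^{10})-\sum_{k<\Lambda^{10}}z_k .
$$

On $\mathcal G^c$, the left side is at least $-\sum_{k<T_*}z_k$. Using Cauchy–Schwarz and $aT_*\ge\Lambda^{12}$, we obtain

$$
\mathbb E\log N(\Pi_{T_*}x)\ge a(T_*-\Lambda^{10})(1-\Lambda^{-6})-2\Lambda^{11}\ge aT_*/2 .
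$$

This bound is uniform in $x$. Iterating over independent blocks gives $\mathbb E\log N(\Pi_{jT_*}x)\ge jaT_*/2$. Since $N\le d\|\cdot\|$, it follows that $\gamma\ge a/2=h/250$. ∎

### A.3 Proof of Lemma 3.3

The map $\mathcal T(X)=\mathbb E[J_0XJ_0]$ is self-adjoint on symmetric matrices and preserves their order. Let $\lambda$ be its top eigenvalue, with an eigenvector $Y$ of operator norm one. Since $-I\preceq Y\preceq I$,

$$
\lambda^k\le\|\mathcal T^k(I)\|\le\operatorname{Tr}\mathcal T^k(I)=\mathbb E\|w_k\|^2 .
$$

Testing with $uu^\top$, for a unit vector $u$, gives

$$
\lambda\ge(u^\top Ju)^2+C_r\sum_{i\in D_r}(u^\top H_iu)^2+C_f\sum_{j\in D_f}(u^\top H_ju)^2 .
$$

In particular, $\lambda\ge\|J\|^2$.

Let $Z$ be the block row formed by all $D_{ij}^{1/2}$. Then $ZZ^\top=n_rn_fD$, and the norms of the blocks of $Z^\top Z$ are bounded by the entries of $S$. Hence $n_rn_f\lambda_{\max}(D)\le\lambda_{\max}(S)$. By the definitions of $\sigma$ and $\Theta$, some pair $(i,j)$ satisfies

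$$
\sqrt2\,\Theta\le\|\sqrt{C_r}H_i+\sqrt{C_f}H_j\|\le\tau .
$$

The last inequality uses $\sqrt{p_i(1-p_i)}\le1/2$. Taking $u$ to be a top eigenvector of this sum gives $\lambda\ge\Theta^2$. ∎

### A.4 Proof of Theorem 3.4

Put $q=C\ell$ and $h=g/(16q)$. Since $\ell(h)=\ell+\log(16q)$, a large universal $C\ge2$ ensures $q\ge C_*\ell(h)$. Put $\delta=2\mu\ell$. For small enough $c$, the hypotheses give

$$
\Pr(\|R_0\|>1)\le e^{-q}\le n^{-2},\qquad \delta\le\tfrac1{10},\qquad 64q\delta^2\le1,\qquad q\mu\le\tfrac1{2048}.
$$

Write $R=R_0$ and $F=F_0$, and let $\mathcal E=\{\|R\|\le1\}$. Define

$$
\hat R=R\,\mathbf 1_{\mathcal E},\qquad \hat F=F(I+F)^{-1},\qquad \tilde R=\mathbb E\hat R,\qquad\tilde F=\mathbb E\hat F,\qquad M=\tilde F-\tilde R .
$$

The matrix $\tilde F$ has range $V$, and $\|M\|\le1$. Let $P_+$ project onto the positive eigenspaces of $M$, and let $P=P_V$. By Lemma A.1, these two projections have the same rank. We check the hypotheses of Proposition A.2.

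**The projections are close.** Differentiating $e^{-t\tilde F}P_VP_-e^{tM}$, which tends to zero, gives

$$
P_VP_-=\int_0^\infty e^{-t\tilde F}P_V\tilde RP_-e^{tM}\,dt .
$$

For every $z$, we have $\|Mz\|\ge\operatorname{dist}(\tilde Rz,V)\ge\sqrt{1-\mu^2}\,\|\tilde Rz\|$. Thus $\|P_V\tilde Rz\|\le2\mu\|Mz\|$. Also $\|MP_-e^{tM}\|\le\min(1,1/t)$. Therefore

$$
\|P_VP_-\|\le2\mu\int_0^\infty e^{-gt}\min(1,1/t)\,dt\le2\mu\big(2+\log(1/g)\big)\le\delta-\mu .
$$

Projections of equal rank satisfy $\|P_+-P_V\|=\|P_VP_-\|$. It follows that

$$
\|P_+-P_V\|\le\delta,\qquad\|P_-P_V\|\le\delta,\qquad\|P_+P_U\|\le\delta . \tag{11}
$$

**Verification of (H1).** Let $\|w\|\le1$ and $\beta\in\{1,3\}$. Since $Fw\in V$ and $Rw\in U$, (11) gives

$$
Q_\beta(Fw-Rw)\ge(1-4\delta^2)\|Fw\|^2-8\delta\|Fw\|\|Rw\|-\beta\|Rw\|^2\ge\tfrac12\|Fw\|^2-\tfrac32\beta\|Rw\|^2 .
$$

Also $w_+-\beta w_-=w-(1+\beta)w_-=(1+\beta)w_+-\beta w$. On $\mathcal E$ we have $R^2\preceq R$, so expanding the quadratic form gives

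$$
Q_\beta(J_0w)-Q_\beta(w)\ge2w^\top Fw+\tfrac12\|Fw\|^2-8|w_-^\top Fw|+\tfrac12w^\top Rw-8|w_+^\top Rw| .
$$

Use the factorization $F=\hat F^{1/2}(F+F^2)^{1/2}$ and Cauchy–Schwarz:

$$
8|w_-^\top Fw|\le\tfrac12w^\top(F+F^2)w+32w_-^\top\hat Fw_-,\qquad
8|w_+^\top Rw|\le\tfrac14w^\top Rw+64w_+^\top Rw_+ .
$$

The first bound leaves an error involving only the bounded matrix $\hat F$, which is why $F$ may be large. We conclude that, on $\mathcal E$,

$$
Q_\beta(J_0w)-Q_\beta(w)\ge Y/4-64Z,
$$

where

$$
Y=w^\top(\hat F+\hat R)w\in[0,2],\qquad Z=w_-^\top\hat Fw_-+w_+^\top\hat Rw_+\in[0,\delta^2].
$$

Lemma A.1 gives $2\tilde F\preceq\kappa|M|+M$ and $2\tilde R\preceq\kappa|M|-M$. Hence

$$
\mathbb EZ\le\tfrac{\kappa-1}2\,w^\top|M|w\le\tfrac{\kappa(\kappa-1)}2\,\mathbb EY\le2\mu\,\mathbb EY .
$$

The same lemma gives $\mathbb EY\ge\kappa^{-1}(1-\mu^2)g\|w_+\|^2\ge g\|w_+\|^2/2$.

Both $Y/2$ and $64qZ$ lie in $[0,1]$, so $e^{-Y/2+64qZ}\le1-Y/4+128qZ$. Since $q\ge2$,

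$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-q(Q_\beta(J_0w)-Q_\beta(w))}\big]
\le1-\big(\tfrac14-256q\mu\big)\mathbb EY\le e^{-g\|w_+\|^2/16}.
$$

This is (H1), because $qh=g/16$.

**Verification of (H2) and (H3).** Each retain sample has $\|G_i\|\le1$, since otherwise $\Pr(\|R\|>1)\ge1/n$. Thus $\|R\|\le n$ and $\|\mathbb ER\|\le1+1/n$. It follows that

$$
\mathbb ER^2\preceq(\|\mathbb ER\|+1-1/n)\,\mathbb ER\preceq2\,\mathbb ER .
$$

So $\mathbb E(I-R)^2\preceq I$. This gives (H2), because $J_0z=(I-R)z$ for $z\perp V$. For (H3), take $\bar G=\mathbb EF\succeq\tilde F$. Its range is $V$ and its positive eigenvalues are at least $g\ge h$.

Proposition A.2 now gives $\gamma\ge g/(4000q)\ge cg/\ell$.

**The forget loss.** Let $\Psi_{k,j}=(I-R_{k-1})\cdots(I-R_j)$, with $\Psi_{k,k}=I$. Then

$$
w_k=\Psi_{k,0}w_0+\sum_{j<k}\Psi_{k,j+1}F_jw_j .
$$

Since $\mathbb E\|\Psi_{k,j}\|_F^2\le d$, the Borel–Cantelli lemma gives $\max_{j\le k}\|\Psi_{k,j}\|\le k^2$ for all large $k$, almost surely. As $\gamma>0$, this forces $\limsup_kk^{-1}\log\|F_kw_k\|\ge\gamma$. Finally, $\|F_kw\|^2$ is at most a fixed multiple of $w^\top H_Fw$, and $w^\top H_Fw\le\|H_F\|\|w\|^2$. ∎

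### A.5 Proof of Theorem 3.5

We construct a finite sequence of batches whose product is zero, and then perturb it to make every step invertible. It is enough to specify $G_i\preceq0$ for the retain samples and $G_i\succeq0$ for the forget samples. Let $k$ be large, $\lambda=1+1/(10k)$ and $j=100k$.

**Turning a vector.** Let $x,x'$ be unit vectors at angle at most $\pi/j$, and put $y=\lambda^{1/j}x'-x$. For large $k$, we have $\langle y,x\rangle\ge4/j^2$ and $\|y\|^2\le12/j^2$. So $X=yy^\top/\langle y,x\rangle$ is PSD, has norm at most $3$, and satisfies $(I+X)x=\lambda^{1/j}x'$. Consequently, $j$ such factors supported on a plane can send any unit vector of that plane to $\lambda$ times any other.

**Two near-reflections.** Set

$$
U=\operatorname{span}(e_2,e_3),\qquad v=\cos\varphi\,e_1+\sin\varphi\,e_2,\qquad V=\operatorname{span}(v,e_4).
$$

Choose $j$ forget samples supported on $V$ which, applied one at a time, send $v$ to $-\lambda v$.

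Similarly, choose $j$ factors $I+X$, with $X$ supported on $U$, that send $e_2$ to $-\lambda e_2$. For each factor, create the retain sample $G=(I+X)^{-1/(4j)}-I$. The inverse of the product is then realized by $4j^2$ single-sample batches. These samples satisfy $-\sum G\preceq P_U/2$. Add one more retain sample to make the total $-P_U$. The batch consisting of all retain samples and no forget sample then gives $\pi=I-P_U$.

Let $\mathcal W$ be the forget product times the inverse product above. It preserves $\operatorname{span}(e_1,e_2)$ and acts there as

$$
T_\varphi=\big(I-(1+\lambda)vv^\top\big)\big(I-(1+\lambda^{-1})e_2e_2^\top\big).
$$

With $\lambda$ replaced by $1$, this is minus the rotation by $2\varphi$. Therefore

$$
\big|(-1)^ke_1^\top T_\varphi^ke_1-\cos2k\varphi\big|\le\lambda^{2k}-1<1/4 .
$$

By the intermediate value theorem, some $\varphi\in(0,2/k)$ satisfies $T_\varphi^ke_1\in\mathbb Re_2$. Fix this $\varphi$, so that $\mu=\sin\varphi\le2/k$.

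**A zero product.** The matrix $W_1=\pi\mathcal W^k\pi$ annihilates $e_1,e_2,e_3$. Hence $W_1=ze_4^\top$ for some $z$. Add at most $j$ forget samples whose product $W_2$ sends $P_Vz$ into $\mathbb Rv$. Then $e_4^\top W_2z=0$, and so $W_1W_2W_1=0$.

Add a last forget sample $G=k^2P_V$. It is drawn with probability at least $1/n$, so $g\ge1/(2n)$. We have $n=O(k)$ and $\tau=k^2$. The zero product uses $m=O(k^3)$ batches, of which four are full retain batches and the others are singletons. This batch sequence has probability $p\ge e^{-O(k^3\log k)}$.

**Restoring invertibility.** Adjust the last retain sample so that the retain total is $-(1-\epsilon)P_U$. Now $\|R_0\|\le1-\epsilon$ and $J_0\succeq\epsilon I$ always. The distinguished product has norm at most $4\epsilon(1+n\tau)^m$. Therefore

$$
\gamma\le\frac1m\mathbb E\log\|\Pi_m\|\le\log(1+n\tau)+\frac pm\log(4\epsilon).
$$

This is negative for a choice of $\epsilon$ with $\log(1/\epsilon)=e^{O(k^3\log k)}$. Then $\ell=O(k^3\log k)$, so $\mu\ell^{1/4}\to0$.

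Finally, each entry of $S$ is at most $\sqrt d\max\|D_{ij}\|$, so $\sigma\le2n_rn_f$. The last forget sample gives

$$
\Theta\ge\frac{\sqrt{C_f}\,\|H_F\|}{2\sqrt2}\ge\frac{k^2}{4n^{3/2}}\to\infty .\qquad∎
$$

### A.6 Proof of Theorem 3.6

**Part 2.** If $\|J\|\le1$, then (1) gives $\mathbb EJ_0^2=J^2+\Sigma\preceq I$. So $\|w_k\|^2$ is a nonnegative supermartingale, which is bounded almost surely and in mean.

**Part 1.** Let $P=P_+$ project onto the positive eigenspaces of $J^2-I$. Put $h=g/3$, $q=2C_*\ell$ and $\chi=1/(906q)$. Then $q\ge C_*\ell(h)$. For small $c$, (1) gives $\tau\le\chi$ and $\Sigma\preceq\chi|J^2-I|$.

The bound on $\Sigma$ implies (H2). Condition (H3) holds with $\bar G=J-I$, because $\sqrt{1+g}-1\ge g/3$.

For (H1), fix $\|w\|\le1$. Put $u=w^\top|J^2-I|w\le3$ and $\zeta=(J_0-J)w$. The vector $\zeta$ is a sum of independent centered vectors $\zeta_i$ of norm at most $\chi$, and $\mathbb E\|\zeta\|^2\le\chi u$. Following Pinelis (1994), we have

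$$
\mathbb E\cosh(t\|\zeta\|)\le e^{t^2\chi u}\qquad(0\le t\le1/\chi). \tag{12}
$$

Indeed, $\phi(z)=\cosh(t\|z\|)$ satisfies $\nabla^2\phi\preceq t^2\phi I$ and $\phi(z+s\zeta_i)\le e^s\phi(z)$ for $0\le s\le1$. Taylor's formula then gives $\mathbb E\phi(z+\zeta_i)\le\phi(z)(1+t^2\mathbb E\|\zeta_i\|^2)$. Iterating proves (12).

Take $\mathcal E_w=\{\|\zeta\|\le1\}$. By (12) with $t=2q$, we have $\Pr(\mathcal E_w^c)\le2e^{-q}$. On $\mathcal E_w$,

$$
Q_\beta(J_0w)-Q_\beta(w)\ge u-X,\qquad X=-2\langle(P_+-\beta P_-)Jw,\zeta\rangle+3\min(\|\zeta\|,\|\zeta\|^2).
$$

Here $|X|\le15\|\zeta\|$ and $\mathbb EX\le3\chi u$. Using $e^x\le1+x+2(\cosh x-1)$ and (12),

$$
\mathbb Ee^{qX}\le1+3q\chi u+2\big(e^{225q^2\chi u}-1\big)\le e^{453q^2\chi u}=e^{qu/2}.
$$

Since $u/2\ge h\|w_+\|^2$, (H1) follows. Proposition A.2 gives $\gamma\ge g/750$.

**The cross-coherence condition.** Apply Lemma A.1 to $X=\mathbb ER_0$ and $Y=\mathbb EF_0$. It gives $\|J\|>1$ and

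$$
\Sigma\preceq\tau(\mathbb ER_0+\mathbb EF_0)\preceq\tau\kappa|J-I|\preceq\tau\kappa|J^2-I|,
$$

where the last step uses $J\succeq0$. So $\tau\kappa\le c/\ell$ implies (1).

**The noise condition cannot be relaxed to the constant 2.** We use the scalar mechanism of Ziyin et al. (2023). Let $d=1$ and $v=\sum_ip_i(1-p_i)$. Set $G_i=-t$ on $D_r$ and $G_i=t+vt^2/(3B)$ on $D_f$. As $t\downarrow0$,

$$
J=1+vt^2/3,\qquad\Sigma=vt^2+O(t^3),\qquad\gamma=\mathbb E\log J_0=-vt^2/6+O(t^3).
$$

Also $\tau\ell=O(t\log(1/t))\to0$. For small $t$, we thus have $J>1$, $\tau\le c/\ell$ and $\Sigma\le2(J^2-1)$, while $\gamma<0$. ∎

### A.7 Proof of Theorem 3.7

Put $\epsilon=2\sqrt{n/d_0}+\sqrt{n/\nu}\,\mathrm{SNR}$. We may assume $\epsilon<1$.

For a $d_0\times n$ standard Gaussian matrix with $d_0\ge n$, all singular values lie within $\sqrt n+t$ of $\sqrt{d_0}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to $[\xi_1,\dots,\xi_n]/\sigma_0$ with $t=\sqrt n$.

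The block of $\phi_i$ belonging to filter $s$ is $\pm m^{-1}(a_{si}y_i\theta+a'_{si}\xi_i)$. Here $a_{si},a'_{si}\in\{0,1\}$ are the activations, and the sign depends only on $s$. For $z\in\mathbb R^n$, put

$$
[z]^2=\sum_{s,i}a'_{si}z_i^2\ge2m\nu\|z\|^2 .
$$

Measure lengths in units of $\sigma_0\sqrt{d_0}/m$. Applying the singular value bound to each block shows that the noise part of $\sum_iz_i\phi_i$ has length within $2\sqrt{n/d_0}\,[z]$ of $[z]$. The signal part has length at most $\sqrt{2mn}\,\mathrm{SNR}\,\|z\|\le\sqrt{n/\nu}\,\mathrm{SNR}\,[z]$. So the total length lies between $(1-\epsilon)[z]$ and $(1+\epsilon)[z]$.

Changing the signs of the forget coordinates leaves $[z]$ unchanged. Hence all unit vectors $u\in U$ and $v\in V$ satisfy

$$
\frac{1+\langle u,v\rangle}{1-\langle u,v\rangle}=\frac{\|u+v\|^2}{\|u-v\|^2}\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2 .
$$

This gives $\mu\le2\epsilon/(1+\epsilon^2)\le2\epsilon$. ∎
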